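# On solvability and the Aubin property of semialgebraic constraint and variational systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semialgebraic system whose data depend smoothly on a parameter and stay in a compact semialgebraic set $D$, typically the set of data for which the system is solvable. We determine when this information alone forces the Aubin property of the solution map for every such parameterization. For $C^\infty$ parameterizations this happens if and only if an explicit condition on polynomial arcs holds at some finite order $k$, and then data of class $C^{k-1,1}$ suffice. For a prescribed class $C^{k-1,1}$ it is enough to test semialgebraic parameterizations with two parameters, and for rational input the question is decidable. The main tool is a selection theorem. Every $C^{k-1,1}$ selection of a semialgebraic multifunction on a compact interval can be replaced by a semialgebraic one of bounded complexity, with comparable $k$-th derivative and the same jets at a bounded number of prescribed points.

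**Keywords:** solution map, Aubin property, non-ample parameterization, semialgebraic selection, Bronshtein's theorem

**Mathematics Subject Classification:** 49J53, 90C31, 14P10

## 1 Introduction

For ample parameterizations, the Aubin property of a solution map is characterized by the Mordukhovich criterion, applied to the unperturbed system [M06]. For non-ample ones, Gfrerer and Outrata [GO16a, GO16b] showed that solvability can compensate for a lack of regularity. They assume metric subregularity and solvability of the linearized system in every parameter direction. The coderivative condition is then needed only in the nonzero directions that solve the linearized system. This sufficient condition was developed further in [GO17, BGO20].

Some classical theorems show that solvability can achieve much more.

- If $a$ is of class $C^{1,1}$ and $x^2=a(p)$ is solvable for all $p$, then the solutions are locally Lipschitz (Glaeser [Gl63]).
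- If a monic polynomial of degree $k$ has $C^{k-1,1}$ coefficients and only real roots, then its ordered roots are locally Lipschitz (Bronshtein [Br79], see [PR15]).
- If $x^2=a_1(p)$, $x^3=a_2(p)$ is solvable for all $p$ and $a$ is $C^\infty$, then the solution is $C^\infty$ (Joris [J82]).

In each case the solutions are only Hölder continuous in the data. They become Lipschitz in the parameter because a smooth curve that stays in the solvability set must slow down near its singularities. Criteria for the Aubin property relative to a set [BGO20, MWY22], applied in the data space, do not see this effect. The semialgebraic theory of [LP22] yields Hölder estimates.

This paper characterizes the semialgebraic systems for which a theorem of this kind holds. Theorem 3 treats $C^\infty$ parameterizations, and Theorem 4 treats each class $C^{k-1,1}$. No constraint qualification, convexity or isolatedness of solutions is assumed. Both theorems concern *all* parameterizations with values in a given compact semialgebraic set. For one individual parameterization they give sufficient conditions.

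The difficulty is that a smooth curve in a semialgebraic set may meet singularities infinitely often and on infinitely many scales. Theorem 1 replaces such a curve by a semialgebraic one of bounded complexity, with no loss of derivatives. For Lipschitz curves in a fixed set this is essentially the theorem of Kurdyka and Orro on the geodesic distance [KO97]. For higher smoothness, the closest results known to me concern multifunctions with affine values: [FL22] in two variables, and [BCM21] in any dimension with a loss of derivatives. From Theorem 1 we derive a version of Greenberg's approximation theorem [Gr66] with inequalities and uniform bounds (Theorem 2).

Section 2 formulates the problem and lists the facts we use. Section 3 contains the two theorems on curves, Section 4 the stability results, and Section 5 examples.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball and $d(x,A)$ for the distance, with $d(x,\emptyset)=\infty$. For a curve $u$ we put $\|u\|_k:=\max_{1\le j\le k}\operatorname{ess\,sup}|u^{(j)}|$.

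## 2 Problem formulation and preliminaries

Let $M:\mathbb R^d\times\mathbb R^m\rightrightarrows\mathbb R^l$ have a semialgebraic graph. Put
$$\Sigma(y):=\{x\mid 0\in M(y,x)\}$$
and fix $(\bar y,\bar x)\in\operatorname{gph}\Sigma$. A *parameterization* is a map $a$ from a neighborhood of some $\bar p\in\mathbb R^n$ into $\mathbb R^d$ with $a(\bar p)=\bar y$. Its solution map is
$$S(p):=\Sigma(a(p)).$$
This covers constraint systems $G(p,x)\in\Lambda$ and variational systems $0\in H(p,x)+N_\Gamma(x)$ whenever $\Lambda,\Gamma$ are semialgebraic and $G,H$ are polynomial in $x$. The vector $a(p)$ then lists the coefficients, which need not be semialgebraic in $p$.

Fix a compact semialgebraic set $D\ni\bar y$, and call $a$ *admissible* if it takes values in $D$.

**Definition 1.** $S$ has the *Aubin property* around $(\bar p,\bar x)$ if there is $\kappa$ such that $d(x,S(p'))\le\kappa|p-p'|$ for all $p,p'$ near $\bar p$ and all $x\in S(p)$ near $\bar x$.

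When $\operatorname{gph}\Sigma$ is closed, the principal choice of $D$ is
$$D=\{y\in\bar y+\rho\mathbb B\mid \Sigma(y)\cap(\bar x+\rho\mathbb B)\ne\emptyset\},\qquad\rho>0.$$
Admissibility near $\bar p$ then means local solvability, which is necessary for the Aubin property. If $\bar y$ is a boundary point of $D$, no admissible $C^1$ parameterization has a surjective derivative at $\bar p$. A smaller set $D$ can encode further information, such as the number of solutions or the directions in which the data move.

**Definition 2.** For $k\ge1$, let $\mathcal A_k$ be the set of polynomial arcs
$$P(t)=y+v_1t+\dots+v_{k-1}t^{k-1},\qquad |v_j|\le1,$$
such that $d(P(t),D)\le|t|^k$ for all $t\in[-1,1]$. We say that **condition $(A_k)$** holds if there are $\kappa,\eta>0$ such that
$$d(x,\Sigma(y'))\le\kappa|t|$$
whenever
$$P\in\mathcal A_k,\quad x\in\Sigma(P(0)),\quad y'\in D,\quad |y'-P(t)|\le|t|^k,\quad |P(0)-\bar y|,\ |x-\bar x|,\ |t|\le\eta.$$

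Condition $(A_1)$ is the Aubin property of $\Sigma$ relative to $D$. Each $(A_k)$ is a first-order statement about finitely many real variables.

A semialgebraic set has *complexity at most $N$* if it is a Boolean combination of at most $N$ polynomial inequalities of degree at most $N$. The complexity of a map is that of its graph. In a given dimension, the sets of complexity at most $N$ form finitely many semialgebraic families, so first-order formulas may quantify over them. Besides Puiseux expansions in one variable, we use the following facts.

**(F1)** The following constructions produce objects whose number and complexity are bounded in terms of the dimensions and the complexity of the input [BCR98]: quantifier elimination, analytic cell decomposition, semialgebraic choice, joining two points of a connected component by a semialgebraic path, and Hardt trivialization. The last one says that, after finitely many points are removed from $\mathbb R$, the graph of a semialgebraic $F:\mathbb R\rightrightarrows\mathbb R^d$ over each remaining interval $I$ is semialgebraically homeomorphic, over $I$, to a product $I\times Y$.

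**(F2)** (Yomdin–Gromov lemma in one variable [Y87, Gro87].) Up to reparameterization, a continuous semialgebraic path $[0,1]\to\mathbb B$ is a concatenation of continuous semialgebraic paths on $[0,1]$ that are $C^k$ on $(0,1)$ with $\|\cdot\|_k\le1$. Their number and complexity are bounded in terms of $d$, $k$ and the complexity of the path.

**(F3)** [P84] Let $\Phi$ be bounded, analytic and semialgebraic on $J\times(0,1)$, where $J$ is an open interval. Then there is an integer $\mu\ge1$ such that $\Phi(t,\sigma^\mu)$ extends analytically to a neighborhood of $(t_0,0)$ for all but finitely many $t_0\in J$.

**(F4)** ([Gr66], for the ring of algebraic power series.) For finitely many polynomials $f_i$ on $\mathbb R^d$ and an integer $e$, there is an integer $g(e)>e$ with the following property. If a polynomial arc $Q$ satisfies $f_i(Q(t))=O(t^{g(e)})$ for all $i$, then some analytic semialgebraic germ $v$ satisfies $f_i\circ v=0$ for all $i$ and $v-Q=O(t^e)$.

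**(F5)** ([BM88, Theorem 6.10], applied to the components of $D$.) There is an integer $b\ge1$ such that any two sufficiently close points $y,y'\in D$ lie in a connected subset of $D$ of diameter at most $|y-y'|^{1/b}$.

The bounds in (F1) and (F2) are computable. Indeed, for given input and output bounds each assertion is a first-order sentence, so a valid output bound can be found by search with Tarski's algorithm.

## 3 Smooth curves in semialgebraic sets

### 3.1 Semialgebraic selections

**Theorem 1.** *For all $d,k,N\ge1$ there are $N'$ and $C$ with the following property. Assume that*

- *$I$ is a compact interval and $F:I\rightrightarrows\mathbb R^d$ is semialgebraic of complexity at most $N$;*
- *$\gamma$ is a $C^{k-1,1}$ selection of $F$ with $|\gamma^{(k)}|\le L$ a.e., where $L>0$;*
- *$T\subset I$ is nonempty and has at most $N$ points.*

*Then $F$ has a semialgebraic $C^{k-1,1}$ selection $u$ of complexity at most $N'$ such that*
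$$|u^{(k)}|\le CL\ \text{ a.e.},\qquad |u(t)-\gamma(t)|\le CL\,d(t,T)^k\quad(t\in I).$$
*The number $N'$ is computable from $d,k,N$.*

In this subsection a quantity is *bounded* if it has an upper bound depending only on $d,k,N$ and on the bounds assumed in the statement at hand. The letter $C$ denotes bounded constants, and $c$ denotes their reciprocals.

A selection of $F$ on an interval is *tame* if it is semialgebraic of bounded complexity, is of class $C^{k-1,1}$, and has bounded $k$-th derivative. Two selections $u,v$ are *$\varepsilon$-linked* if, for each $t$, the points $u(t),v(t)$ lie in a connected subset of $F(t)$ of diameter at most $\varepsilon$. Here $\varepsilon$ may depend on $t$. When links are composed, their sizes add.

**Lemma 1.** *Let $0<\ell\le\infty$, and let $u$ be a semialgebraic selection of bounded complexity on $\{|t-z|\le2\ell\}$. Assume that $|u(t)-P(t)|\le C|t-z|^k$ for a polynomial $P$ of degree less than $k$. Then there is a set $Z\not\ni z$ of bounded cardinality such that $u$ is tame on every subinterval of $\{|t-z|\le\ell\}$ on which*
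$$d(t,Z)\ge|t-z|/2. \tag{1}$$

*Proof.* Put $g=u-P$. Choose $Z$ so that, off $Z\cup\{z\}$, the map $g$ is analytic and all components of $g,\dots,g^{(k+1)}$ have locally constant sign.

Let $t\ne z$ satisfy (1), put $\rho=|t-z|/3$, and let $1\le j\le k$. Each $|g_i^{(j)}|$ is monotone on $[t-\rho,t+\rho]$. On one half of this interval it is therefore at least $|g_i^{(j)}(t)|$. The $j$-th difference of $g_i$ with step $\rho/j$ on that half equals $(\rho/j)^jg_i^{(j)}(\xi)$ for some $\xi$ in it. Hence
$$|g^{(j)}(t)|\le C|t-z|^{k-j}.$$
So $u^{(k)}=g^{(k)}$ is bounded. The derivatives of $g$ of order less than $k$ tend to zero at $z$, so $u$ is $C^{k-1,1}$ across $z$ as well. ∎

**Lemma 2 (joining).** *Let $u,v$ be tame, $Ch^k$-linked selections on a compact interval $J$ of length $h$. Then there is a tame selection $w$ on $J$ that equals $u$ near the left end, equals $v$ near the right end, and is $Ch^k$-linked to $u$. If $u,v$ are $C^\infty$, then $w$ can be chosen $C^\infty$ instead of semialgebraic, with the same estimates.*

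*Proof.* Subtract $u$, divide the values by $h^k$ and rescale time. This reduces the lemma to $J=[0,1]$ and $u=0$.

For each $t$, the points $0$ and $v(t)$ lie in one component of $F(t)\cap C\mathbb B$. By (F1) and (F2) they are joined in this set by a concatenation of paths $\Phi_1(t,\cdot),\dots,\Phi_s(t,\cdot)$ with bounded $\|\cdot\|_k$. Adding constant paths, we make $s$ bounded and independent of $t$. By semialgebraic choice, the maps $\Phi_i(t,\sigma)$ are semialgebraic of bounded complexity.

Take an analytic cell decomposition for these maps, and restrict $t$ to an open base interval $J'$ of length at least $c$. Cut the paths at the cell boundaries and rescale $\sigma$ affinely on each piece. This does not increase the $\sigma$-derivatives. We may thus assume that each $\Phi_i$ is analytic on $J'\times(0,1)$ and that $\Phi_i(\cdot,0)$, $\Phi_i(\cdot,1)$ are analytic on $J'$.

We bound the mixed derivatives by an argument from [Gro87]. Let $g$ be an analytic semialgebraic function of bounded complexity on $J'\times(0,1)$, with $g$ and $\partial_\sigma g$ bounded. On
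$$E=\{t\mid \sup_\sigma|\partial_tg(t,\sigma)|>\lambda\}$$
choose $\sigma(t)$ semialgebraically with $|\partial_tg(t,\sigma(t))|>\lambda$. The functions $\sigma(t)$ and $g(t,\sigma(t))$ are bounded and have boundedly many monotone pieces. Therefore
$$\lambda\operatorname{meas}E\le\int_E\Big|\frac{d}{dt}g(t,\sigma(t))\Big|\,dt+C\int_E|\sigma'|\,dt\le C.$$
For a sufficiently large bounded $\lambda$, the set $J'\setminus E$ contains an interval of length at least $c$, and $\partial_tg$ is bounded over it.

Apply this to the components of the derivatives of the $\Phi_i$, by induction on the number of $t$-derivatives. After boundedly many shrinkings of $J'$, all derivatives of total order at most $k$ are bounded. Hence $\Phi_i$ is $C^{k-1,1}$ on $J'\times[0,1]$.

Divide $J'$ into $s$ equal consecutive intervals $J_i$. On $J_i$ put $w(t)=\Phi_i(t,\chi_i(t))$, where $\chi_i:J_i\to[0,1]$ is a rescaled fixed semialgebraic $C^k$ function equal to $0$ near the left end and to $1$ near the right end. Put $w=0$ to the left of $J'$ and $w=v$ to its right. Since $\Phi_i(\cdot,1)=\Phi_{i+1}(\cdot,0)$, the selection $w$ has the required properties.

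For the $C^\infty$ version, let $\chi_i$ pass from $0$ to $1$ by a rescaled copy of
$$\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}}.$$
Let it do so on an interior subinterval of $J_i$ of at least one third of its length, whose end points are not exceptional in (F3) for $\sigma=0$ or $\sigma=1$. All roots $\chi_i^{1/\mu}$ and $(1-\chi_i)^{1/\mu}$ are $C^\infty$, so $w$ is $C^\infty$. ∎

**Lemma 3.** *Let $u$ be as in Lemma 1, with $\ell<\infty$. Assume that for each $h\in(0,\ell]$ there is a tame selection $v_h$ on $[z-h,z+h]$ that is $Ch^k$-linked to $u$. Then there is a tame selection on $[z-\ell,z+\ell]$ that is $C|t-z|^k$-linked to $u$.*

*Proof.* Let $z=0$. We modify $u$ for $t>0$; the other side is symmetric. The union of the intervals $[\zeta/4,4\zeta]$ over the positive $\zeta\in Z$ consists of boundedly many disjoint intervals $[\alpha,\beta]$, each with $\beta/\alpha$ bounded. Inequality (1) holds for all $t>0$ outside the intervals $(2\alpha,\beta/2)$.

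Consider each such interval with $2\alpha<\ell$, and put $h=\min\{\beta,\ell\}$. By Lemma 2, pass from $u$ to $v_h$ on $[\alpha,2\alpha]$. If $\beta\le\ell$, pass back to $u$ on $[\beta/2,\beta]$. Otherwise keep $v_h$ up to $\ell$. On the modified part, $t$, $h$ and the lengths of the joining intervals are comparable, which gives the asserted bounds. ∎

*Proof of Theorem 1.* Scale the values so that $L=1$. Outside $I$, put $F(t)=\mathbb R^d$ and extend $\gamma$ by its Taylor polynomials of degree $k-1$ at the end points.

*Step 1: a semialgebraic selection attached to each point.* For $z\in\mathbb R$, let $P_z$ be the Taylor polynomial of $\gamma$ at $z$ of degree $k-1$. Then $\gamma$ is a selection of
$$F_z(t):=F(t)\cap\big(P_z(t)+|t-z|^k\mathbb B\big),$$
and $F_z$ has bounded complexity.

Apply Hardt's theorem to $F_z$. Over each interval of triviality, the $Y$-coordinate of $\gamma(t)$ is continuous, so it stays in one component of $Y$. On this interval let $u_z$ be the selection whose $Y$-coordinate is a fixed point of that component. At the remaining points put $u_z=\gamma$.

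Then $u_z$ is a semialgebraic selection of $F_z$ of bounded complexity, and it is $2|t-z|^k$-linked to $\gamma$. Let $Z(z)$ be the set given by Lemma 1 for $u_z$.

*Step 2: every compact interval $J$ of length $h>0$ carries a tame selection that is $Ch^k$-linked to $\gamma$.* Let $3J$ be the concentric interval of length $3h$, and put
$$\nu(J):=\max_{z\in J}\#\big(Z(z)\cap3J\big).$$
We use induction on $\nu(J)$. This number is bounded, so the constants may grow at each step. For $z\in J$ define
$$\delta(z):=\max\{|\zeta-z|\mid\zeta\in Z(z)\cap3J\},$$
with $\max\emptyset=0$, and let $\delta_*:=\inf_{z\in J}\delta(z)$.

We claim that there are $z\in J$ and $\delta\in(0,2h]$ with $\delta\ge\delta(z)$ such that
$$K:=J\cap[z-4\delta,z+4\delta]$$
carries a tame selection that is $C\delta^k$-linked to $\gamma$.

Suppose first that $\delta_*=0$, which includes the case $\nu(J)=0$. Take $z_i\to z_*$ in $J$ with $\delta(z_i)\to0$. For small $\delta>0$, Lemma 1 shows that $u_{z_*}$ is tame on $[z_*-5\delta,z_*+5\delta]$. Choose $z=z_i$ with $|z-z_*|\le\delta$ and $\delta(z)\le\delta$. Then $u_{z_*}$ is the required selection on $K$.

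Suppose now that $\delta_*>0$. Choose $z$ with $\delta:=\delta(z)<2\delta_*$. The length of $K$ lies between $\delta/2$ and $8\delta$. Cover $K$ by boundedly many subintervals $J'\subset K$ of length $\delta/8$, consecutive ones overlapping by at least $\delta/16$.

For every $z'\in J'$, the set $Z(z')\cap3J$ contains a point at distance $\delta(z')>\delta/2$ from $z'$. This point is outside $3J'$, and $3J'\subset3J$. Hence $\nu(J')<\nu(J)$. By induction, each $J'$ carries a tame selection that is $C\delta^k$-linked to $\gamma$. Joining these successively by Lemma 2 proves the claim.

If $t\in J$ and $|t-z|\ge2\delta$, then (1) holds for $Z(z)$. Indeed, the points of $Z(z)$ in $3J$ are within $\delta$ of $z$, and the others are at distance at least $h$ from $t$. So $u_z$ is tame on both outer parts of $J$.

If $J$ extends beyond $z+4\delta$, join the selection on $K$ to $u_z$ over $[z+2\delta,z+4\delta]$, where both are $C\delta^k$-linked to $\gamma$. Do the same on the left. This completes the induction.

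*Step 3: interpolation.* By Step 2, Lemma 3 applies to each $u_z$. It gives a tame selection $w_z$ on $I$ that is $C|t-z|^k$-linked to $\gamma$. Use $w_z$ around each $z\in T$. For consecutive points $z<z'$ of $T$, join $w_z$ to $w_{z'}$ over the middle third of $[z,z']$. The resulting selection has the required properties.

The construction applies (F1), (F2) and elementary operations a computable number of times. Numerical constants enter only as coefficients and do not affect complexity. Hence $N'$ is computable. ∎

### 3.2 From approximate arcs to smooth curves

From now on constants may depend on $D$ and on the orders of smoothness involved. The preceding lemmas are applied with $F(t)\equiv D$.

**Lemma 4.** *For every $r\ge1$ there is $q>r$ with the following property. If $u$ is a semialgebraic $C^{q-1,1}$ curve in $D$ on an open interval containing $0$, then there is a $C^\infty$ curve $w$ in $D$ on this interval with $\|w-u\|_r\le1$ and the same $r$-jet at $0$.*

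*Proof.* Since $D$ is closed, there are polynomials $f_1,\dots,f_s$ such that $D$ is a finite union of sets of the form $\{f_i\ge0,\ i\in A\}$ [BCR98, Theorem 2.7.2]. Let $g$ satisfy (F4) for all subfamilies of these polynomials. Put
$$e_0=b(r+1),\qquad e_{j+1}=g(e_j),\qquad q=e_{s+1}.$$

The curve $u$ is analytic outside a finite set. We treat one exceptional point, translated to $0$. Let $Q$ be the Taylor polynomial of $u$ there of degree $q-1$.

One of the $s+1$ intervals $[e_j,e_{j+1})$, $0\le j\le s$, contains none of the vanishing orders of the $f_i\circ Q$. By (F4) there is an analytic semialgebraic germ $v=Q+O(t^{e_j})$ on which all $f_i$ of order at least $e_{j+1}$ vanish. For every other $i$, the functions $f_i\circ v$ and $f_i\circ u$ have the same leading term. So, for small $t\neq0$, the inequality $f_i(u(t))\ge0$ implies $f_i(v(t))\ge0$. Hence $v$ takes values in $D$.

By (F5), $u$ and $v$ are $O(h^{r+1})$-linked on $[-2h,2h]$. Use $v$ on $[-h,h]$, and join it to $u$ on $\pm[h,2h]$ by the $C^\infty$ version of Lemma 2 with order $r+1$. The modification is supported in $[-2h,2h]$, and its derivative of order $r+1$ is bounded independently of $h$. It therefore tends to zero in $C^r$ as $h\to0$. It also preserves the $r$-jet at the exceptional point. Doing this at every exceptional point, with $h$ small, proves the lemma. ∎

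**Theorem 2.** *Let $D$ be compact and semialgebraic, and let $r\ge1$. There are $k\ge r$ and $\eta,C>0$ such that for every $P\in\mathcal A_k$ some $C^\infty$ curve $w:[-\eta,\eta]\to D$ satisfies*
$$\|w\|_r\le C,\qquad |w(t)-P(t)|\le C|t|^r. \tag{2}$$

*Proof.* It suffices to obtain (2), for every $r$, with a semialgebraic $C^{r-1,1}$ curve. Indeed, we can then use this version with the order $q$ from Lemma 4, apply that lemma, and halve $\eta$.

Put $s=br$. Let $\mathcal P$ be the compact set of polynomial arcs of degree less than $s$ whose constant term is in $D$ and whose other coefficients are in $\mathbb B$. We use the supremum norm over $[-1,1]$ on it.

Let $k\ge s$ and $P\in\mathcal A_k$, and let $Q\in\mathcal P$ be the truncation of $P$. On $[-\frac12,\frac12]$ we have $|P-Q|\le2|t|^s$, and $P^{(s)}$ has a bound independent of $k$. For $h\le\frac12$, the arc $P$ maps $[-h,h]$ into $D+h^k\mathbb B$. The complexity of this set is bounded independently of $h$ and $k$, because the number $h^k$ enters only through coefficients.

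Theorem 1, with order $s$, therefore gives $N_1,C_1$ *independent of $k,P,h$* such that
$$Q\in\mathcal K(h,h^k). \tag{3}$$
Here $\mathcal K(h,\varepsilon)$ is the set of those $Q\in\mathcal P$ for which some semialgebraic $C^{s-1,1}$ curve $v:[-h,h]\to D+\varepsilon\mathbb B$ of complexity at most $N_1$ satisfies
$$|v^{(s)}|\le C_1,\qquad |v-Q|\le C_1h^s. \tag{4}$$

The sets $\mathcal K(h,\varepsilon)$ form a semialgebraic family, increasing in $\varepsilon$. Put
$$\mathcal K(h):=\bigcap_{\varepsilon>0}\operatorname{cl}\mathcal K(h,\varepsilon).$$
By compactness, for each $h$ there is $\varepsilon(h)>0$ such that $\mathcal K(h,\varepsilon(h))$ lies within $h^s$ of $\mathcal K(h)$. We can choose $\varepsilon(\cdot)$ semialgebraic. Hence there are $k\ge s$ and $\eta\in(0,\frac14]$ with $\varepsilon(h)\ge h^k$ for $h\le\eta$. Fix this $k$.

By the Arzelà–Ascoli theorem, every element of $\mathcal K(h)$ admits a $C^{s-1,1}$ curve in $D$ itself satisfying (4). Combine this with (3) and apply Theorem 1 once more. For every $P\in\mathcal A_k$ and $h\le\eta$ we obtain a semialgebraic $C^{s-1,1}$ curve $v_h:[-h,h]\to D$ of bounded complexity with
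$$|v_h^{(s)}|\le C,\qquad|v_h-Q|\le Ch^s.$$
The interpolation inequality for intermediate derivatives gives $|(v_h-Q)^{(r)}|\le Ch^{s-r}$. So $v_h$ is tame of order $r$.

Let $u(t)$ be a semialgebraic choice, of bounded complexity, of a point of $D$ nearest to $Q(t)$. Then $|u-Q|\le3|t|^s$ on $[-\frac12,\frac12]$. After decreasing $\eta$, (F5) shows that $u$ and $v_h$ are $Ch^r$-linked. Lemma 3, with order $r$, gives a tame curve $w$ on $[-\eta,\eta]$ with $|w-u|\le C|t|^r$. Thus $|w-P|\le C|t|^r$. The derivatives of $w$ and $P$ of order less than $r$ agree at $0$, and (2) follows. ∎

## 4 Main results

Recall that $\Sigma$ is semialgebraic and that $D$ is compact and semialgebraic. Call a family of curves in $D$, defined on a common interval around $0$, *stable* if there are $\kappa,\eta>0$ such that each member $w$ satisfies
$$d(x,\Sigma(w(t)))\le\kappa|t|\quad\text{whenever } x\in\Sigma(w(0)),\ \ |w(0)-\bar y|,\ |x-\bar x|,\ |t|\le\eta. \tag{5}$$

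### 4.1 Infinitely differentiable parameterizations

**Theorem 3.** *The following statements are equivalent.*

1. *For every admissible $C^\infty$ parameterization, $S$ has the Aubin property around $(\bar p,\bar x)$.*
2. *Statement 1 holds for the parameterizations with $n=1$.*
3. *Condition $(A_k)$ holds for some $k$.*
4. *For some $k$, $S$ has the Aubin property around $(\bar p,\bar x)$ for every admissible $C^{k-1,1}$ parameterization.*

*Moreover, statement 3 implies statement 4 with the same $k$.*

*Proof.* The implications $4\Rightarrow1\Rightarrow2$ are clear.

Assume $(A_k)$, and let $a$ be admissible of class $C^{k-1,1}$. There is $\theta>0$ such that, for all $p$ near $\bar p$ and all unit vectors $e$, the curve
$$\gamma(t):=a(p+\theta te),\qquad|t|\le1, \tag{6}$$
satisfies $\|\gamma\|_k\le1$. Its Taylor polynomial $P$ at $0$ of degree $k-1$ satisfies $|\gamma-P|\le|t|^k$, so $P\in\mathcal A_k$. Taking $y'=\gamma(t)$ in $(A_k)$ gives the Aubin property with modulus $\kappa/\theta$.

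It remains to prove $2\Rightarrow3$. We first record a consequence of (F5) and Lemma 2, applied to constant curves. For any $r$, distinct close points $y,y'\in D$ are joined by a $C^\infty$ curve $\omega:\mathbb R\to D$ such that, with $h=|y-y'|^{1/(br)}$,
$$\omega=y\text{ on }(-\infty,0],\qquad \omega=y'\text{ on }[h,\infty),\qquad|\omega^{(j)}|\le Ch^{r-j}\quad(1\le j\le r). \tag{7}$$

*Step 1: for some $r$, the $C^\infty$ curves $w:[-1,1]\to D$ with $\|w\|_r\le1$ form a stable family.* Suppose not. We concatenate counterexamples, as in the general curve lemma [KM97, 12.2]. Fix $\varphi\in C_c^\infty(\frac13,\frac23)$ with $|\varphi|\le1$ and $\varphi(\tau)=\tau-\frac12$ near $\frac12$.

Given $r$, choose $\theta>0$ small and then $\eta\le1/r$ much smaller. Take $w,t,x$ violating (5) with $\kappa=r/\theta$. Define a $C^\infty$ loop $\lambda_r:[0,1]\to D$, constant near its ends, in three parts:

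- on the first third it runs from $\bar y$ to $w(0)$ along a rescaled curve (7);
- on the middle third it equals $w(\theta\varphi(\tau))$;
- on the last third it returns to $\bar y$ along the first path.

The $C^r$ norm of $\lambda_r-\bar y$ is at most $C(\theta+\eta^{1/b})$, which we make smaller than $2^{-2r^2}$. For $\tau=\frac12$ and $\tau'=\frac12+t/\theta$ we have
$$x\in\Sigma(\lambda_r(\tau)),\qquad|x-\bar x|\le1/r,\qquad d(x,\Sigma(\lambda_r(\tau')))>r|\tau-\tau'|.$$

Put $a(p)=\lambda_r(2^rp-1)$ on $[2^{-r},2^{1-r}]$, and $a(p)=\bar y$ for $p\le0$. On the $r$-th interval, the derivatives of $a-\bar y$ up to order $r$ are at most $2^{-r^2}$. So $a$ is an admissible $C^\infty$ parameterization with $\bar p=0$. Its solution map lacks the Aubin property around $(0,\bar x)$, contrary to statement 2.

Fix $r$ as in Step 1. By a linear change of time, every family of $C^\infty$ curves in $D$ with a common interval around $0$ and a common bound on $\|\cdot\|_r$ is stable.

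*Step 2: a Hölder estimate.* Applying Step 1 to the curves (7) gives
$$d(x,\Sigma(y'))\le C|y-y'|^{1/(br)} \tag{8}$$
for $y,y'\in D$ near $\bar y$ and $x\in\Sigma(y)$ near $\bar x$.

*Step 3: verification of $(A_k)$.* Let $k$ be given by Theorem 2 for the order $br$. Take $P,x,y',t$ as in Definition 2, with $\eta$ small and $t\ne0$. Let $w$ be the curve provided by Theorem 2. Then $w(0)=P(0)$ and $|w(t)-y'|\le C|t|^{br}$.

By Step 1 there is $x'\in\Sigma(w(t))$ with $|x'-x|\le C|t|$. By (8), $d(x',\Sigma(y'))\le C|t|$. Adding these estimates proves $(A_k)$. ∎

**Corollary 1.** *If $D$ is convex, the statements of Theorem 3 are equivalent to $(A_2)$.*

*Proof.* Assume statement 2, so that Step 1 is available. Let $D$ contain the closed ball of radius $\rho$ about $y_0$, relative to its affine hull. For distinct close points $y,y'\in D$ put
$$\lambda=|y-y'|/\rho,\qquad y_1=y_0+(1-\lambda)(y-y')/\lambda\in D.$$
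The curves $y+t^2(y_0-y)$ and $y'+t^2(y_1-y')$, $|t|\le1$, lie in $D$ and meet at $t=\sqrt\lambda$. Two applications of Step 1 give (8) with exponent $\frac12$.

An arc $P\in\mathcal A_2$ lies in the affine hull of $D$ and within $t^2$ of $D$. By convexity,
$$w(t)=\frac{\rho P(t)+t^2y_0}{\rho+t^2}\in D\qquad(|t|\le1).$$
These curves have uniformly bounded derivatives of each order, and $|w-P|\le Ct^2$. Step 3 now works with $k=2$. ∎

**Corollary 2.** *$S$ has a single-valued Lipschitzian localization around $(\bar p,\bar x)$ for every admissible $C^\infty$ parameterization if and only if both of the following hold:*

- *$(A_k)$ holds for some $k$;*
- *for some neighborhood $U$ of $\bar x$, the set $\Sigma(y)\cap U$ has at most one point for all $y\in D$ near $\bar y$.*

*Proof.* Such a localization exists exactly when the Aubin property and local uniqueness hold. By Theorem 3, only the necessity of the second condition remains. If it fails, the curve selection lemma gives an analytic arc $(y(s),x(s),x'(s))$ starting at $(\bar y,\bar x,\bar x)$ such that, for $s>0$, $y(s)\in D$ and $x(s),x'(s)$ are distinct points of $\Sigma(y(s))$. Then $a(p)=y(p^2)$ violates local uniqueness. ∎

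### 4.2 Parameterizations of prescribed smoothness

Theorem 2 loses derivatives, so Theorem 3 does not identify the least smoothness that suffices. Theorem 1 has no such loss, and it yields an exact test for each class.

**Theorem 4.** *For each $k\ge1$ the following statements are equivalent.*

1. *For every admissible $C^{k-1,1}$ parameterization, $S$ has the Aubin property around $(\bar p,\bar x)$.*
2. *The same holds for every admissible semialgebraic $C^{k-1,1}$ parameterization with $n=2$.*

*If $\Sigma$, $D$ and $(\bar y,\bar x)$ are described by polynomials with rational coefficients, there is an algorithm that decides these statements from this description and $k$.*

*Proof.* Consider the curves $u$ supplied by Theorem 1 for $F\equiv D$ on $[-1,1]$ and two interpolation points. Let $N''$ be a computable bound for the complexity of their rescalings $u(t/C)$, $C\ge1$, on $[-1,1]$. Let $\mathcal W$ be the family of all semialgebraic $C^{k-1,1}$ curves $w:[-1,1]\to D$ of complexity at most $N''$ with $\|w\|_k\le1$.

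We show that both statements are equivalent to the stability of $\mathcal W$. This is a first-order sentence, so the last assertion will follow from Tarski's algorithm.

Let $\mathcal W$ be stable, let $a$ be admissible of class $C^{k-1,1}$, and let $p,p'$ be near $\bar p$. Take the curve (6) with $\gamma(t')=a(p')$, where $t'=|p'-p|/\theta$. Theorem 1 with $T=\{0,t'\}$ gives a curve $u$ with $u(0)=a(p)$ and $u(t')=a(p')$. It has the same $(k-1)$-jet as $\gamma$ at $0$, so $\|u\|_k\le C$. Then $u(\cdot/C)\in\mathcal W$, and (5) gives statement 1. Clearly statement 1 implies statement 2.

Now suppose that $\mathcal W$ is not stable. For each $\varepsilon\in(0,1)$ choose $u(\varepsilon,\cdot)\in\mathcal W$ violating (5) with $\kappa=1/\varepsilon$ and $\eta=\varepsilon$. By semialgebraic choice, $u$ is semialgebraic in $(\varepsilon,t)$. For small $\varepsilon$ it is analytic off finitely many disjoint analytic graphs $t=\tau(\varepsilon)$.

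Put $E=\varepsilon\partial_\varepsilon$. We claim that there is $\alpha>0$ such that, uniformly off these graphs,
$$E^i\partial_t^ju=O(\varepsilon^\alpha)\qquad(i\ge1,\ i+j\le k). \tag{9}$$
We use induction on $i$. Let $g$ be a component of $E^{i-1}\partial_t^ju$. Both $g$ and $\partial_tg$ are bounded. Along any semialgebraic arc $t(\varepsilon)\in(-1,1)$ off the graphs,
$$Eg=\varepsilon\frac{d}{d\varepsilon}\big[g(\varepsilon,t(\varepsilon))\big]-\varepsilon t'(\varepsilon)\,\partial_tg\longrightarrow0,$$
because $\varepsilon\psi'(\varepsilon)\to0$ for every bounded semialgebraic function $\psi$. By semialgebraic choice, $\sup_t|Eg|\to0$. This supremum is semialgebraic in $\varepsilon$, which gives (9).

Near a point of one of the graphs, all derivatives of $u$ up to order $k$ are thus bounded on either side. Those of order at most $k-1$ therefore extend continuously to the graph from each side. The pure $t$-derivatives among them have no jump, since $u(\varepsilon,\cdot)$ is $C^{k-1}$. If a derivative $g$ of order at most $k-2$ and $\partial_tg$ have no jump, differentiation along the graph shows that $\partial_\varepsilon g$ has none either. By induction, $u$ is locally $C^{k-1,1}$ for small $\varepsilon>0$.

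Take an even integer $\mu$ with $\mu\alpha>k$, and define
$$a(s,t):=u(s^\mu,t)\quad(s\ne0),\qquad a(0,t):=\lim_{\varepsilon\downarrow0}u(\varepsilon,t).$$
This map is semialgebraic, takes values in $D$, and satisfies $a(0,0)=\bar y$. By (9),
$$\partial_s^i\partial_t^ja=O(|s|^{\mu\alpha-i})\qquad(i\ge1,\ i+j\le k).$$
The pure $t$-derivatives up to order $k$ are bounded and even in $s$. Hence all derivatives of order at most $k-1$ are Lipschitz on both sides of $s=0$ and match there. So $a$ is $C^{k-1,1}$ near the origin.

By the choice of the curves $u(\varepsilon,\cdot)$, the map $\Sigma\circ a$ lacks the Aubin property around $((0,0),\bar x)$. Thus statement 2 fails. ∎

## 5 Examples

**Example 1 (verification of the criterion).** Consider the constraint $|x|^2\le y$ at $(\bar y,\bar x)=(0,0)$, with $D=[0,1]$. Here $\Sigma(y)=\sqrt y\,\mathbb B$, so $(A_1)$ fails.

If $y+tv\in\mathcal A_2$, the choice $t=-v/2$ gives $v^2\le4y$. For $y'\ge0$ with $|y'-y-tv|\le t^2$ it follows that
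$$|y'-y|\le2\sqrt y\,|t|+t^2,\qquad\text{hence}\qquad|\sqrt{y'}-\sqrt y|\le3|t|.$$
So $(A_2)$ holds, and we recover Glaeser's estimate. The same computation verifies $(A_2)$ for the variational system $0\in x-z+N_{\Sigma(y)}(x)$ with data $(y,z)\in[0,1]\times\mathbb B$.

For $a(p)=p^2$, the mapping $(p,x)\mapsto|x|^2-p^2+\mathbb R_+$ is not metrically subregular at the origin. The criteria of [GO16a] therefore do not apply to this description of the constraint system.

**Example 2 (no order suffices for all systems).** For an integer $j\ge2$, let
$$\Sigma(y)=\{x\mid x^j=y_1,\ x^{j+1}=y_2\},\qquad D=\{(x^j,x^{j+1})\mid|x|\le1\},$$
with the origin as reference point. The statements of Theorem 3 hold by [J82]. However, the non-Lipschitz solution $x=|p|^{(j-1)/j}$ comes from an admissible parameterization of class $C^{j-2,1}$. So the least sufficient $k$ is at least $j$.

**Example 3 (two parameters are needed in Theorem 4).** Let $D=\mathbb B\subset\mathbb R^2$, $\bar y=0$, and
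$$\Sigma(y)=\frac{y_1^5}{y_1^4+y_2^2},\qquad\Sigma(0)=0.$$
Functions of this type are familiar from the theory of arc-analytic functions [KP04]. If $a$ is a semialgebraic Lipschitz curve with $a(0)=0$, then $S$ is semialgebraic and $S(p)=O(|p|)$. So $S$ is Lipschitz near $0$. On the other hand, $\Sigma(s,0)-\Sigma(s,s^2)=s/2$, so the Aubin property fails for $a(p)=p$, $p\in\mathbb R^2$.

**Example 4 (analytic parameterizations are not a sufficient test).** Let
$$D=\{y\in\mathbb B\subset\mathbb R^3\mid y_1\ge0\text{ or }y_3=0\},\qquad\bar y=0.$$
Put $\Sigma(y)=\min\{|y_3|,|\sqrt{y_1}-y_2|\}$ for $y_1\ge0$, and $\Sigma(y)=0$ otherwise.

If $a$ is admissible and analytic on a ball, then $a_3\equiv0$ or $a_1\ge0$ everywhere. In the first case $S=0$. In the second, $S$ is Lipschitz near $\bar p$ by Example 1. This holds for any number of parameters.

Now take $a(p)=(p_1,p_2,\varphi(p_1))$, where $\varphi$ is $C^\infty$, vanishes for $p_1\le0$ and is positive for $p_1>0$. Near each point of the curve $p_2=\sqrt{p_1}>0$ we have $S(p)=|\sqrt{p_1}-p_2|$. So $S$ is not Lipschitz around the origin.

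## 6 Conclusion

For semialgebraic systems with data in a compact semialgebraic set, Theorems 3 and 4 characterize when smoothness and admissibility force the Aubin property. Whenever this happens for all $C^\infty$ parameterizations, it already follows from a Taylor expansion of finite order. The least sufficient class $C^{k-1,1}$ can then be found, for rational input, by applying Theorem 4 to $k=1,2,\dots$

Two limitations remain. For nonconvex $D$, no computable upper bound on the order in Theorem 3 has been obtained, so this search is guaranteed to terminate only when the answer is positive. Also, the algorithm rests on quantifier elimination, and no claim is made about its efficiency.
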